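\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PE}{\mathbb{E}}
\newcommand{\ee}{\mathfrak{e}}
\newcommand{\tO}{\widetilde O}
\newcommand{\HN}{$(\mathbf H_N)$}
\newcommand{\step}[1]{\medskip\noindent\underline{\textit{#1}}\ }
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Exact simulation of correlated Cox--Ingersoll--Ross processes\\ in finite expected time}
\author{Claude}
\date{Autonomous unpublished manuscript}
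\maketitle

\begin{abstract}
We consider finitely many Cox--Ingersoll--Ross processes with positive parameters and positive initial values, driven by Brownian motions with an invertible correlation matrix. We construct an algorithm that draws, at a fixed horizon, the processes, their time integrals and their driving Brownian motions from their exact joint law. In the real-number model of computation, its expected number of operations is finite. No Feller-type condition is needed. The portfolio studied by Costa, Gadat and Huang can therefore be sampled without bias and, when its returns are square integrable, their mirror descent solves the CV@R penalized problem to accuracy $\varepsilon$ at expected cost $O(\varepsilon^{-2})$. The result is theoretical: the constants of the algorithm are very large.
\end{abstract}

\section{Introduction}
Does a portfolio whose interest rate is correlated with its risky assets have to be simulated with a bias? Costa, Gadat and Huang \cite{CGH} optimize, under a penalty on the conditional value at risk (CV@R), a portfolio made of geometric Brownian motions and of a bank account $\exp(\int_0^1r_t\,dt)$, where $r$ is a Cox--Ingersoll--Ross (CIR) process. They observe that the correlations stand in the way of the known exact methods, and they feed a stochastic mirror descent with an implicit Euler scheme. Their analysis requires a condition stronger than Feller's. It leads to about $n^3$ time steps in each of $n$ iterations, that is, about $\varepsilon^{-8}$ steps for an accuracy $\varepsilon$.

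The obstacle is easy to locate. The pair $(r_1,\int_0^1r_t\,dt)$ has an explicit transform, on which the methods of Broadie and Kaya \cite{BK} and of Glasserman and Kim \cite{GK} rest. The other assets, however, see $r$ through its driving Brownian motion, and adding this third coordinate destroys the affine structure. The same happens with two correlated CIR processes, as in the credit model of Brigo and Alfonsi \cite{BA}.

General exact methods do not cover this situation. The rejection sampler of Beskos and Roberts \cite{BR}, and its extension to entrance boundaries by Jenkins \cite{Jen}, return the values of a scalar diffusion but not its time integrals. Blanchet and Murthy \cite{BM} and Blanchet and Zhang \cite{BZ} treat reflected Brownian motion and elliptic diffusions in several dimensions. They combine rejection with approximations whose error is known with certainty \cite{BPR,BCD}, and their algorithms have an infinite expected running time. Randomized multilevel estimators \cite{RG} remove the bias of an expectation, but they do not produce samples.

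Our construction is closest to \cite{BM,BZ}. In such a method one compares a uniform variable with a quantity that can only be approximated. An accuracy $\varepsilon$ is then needed with probability of order $\varepsilon$, so a finite mean calls for a convergence order \emph{larger than one}. For the CIR process, methods based on values of the Brownian motion have order at most one (Hefter, Herzwurm and M\"uller-Gronbach \cite{HHM}). On equidistant grids the order even tends to zero with the Feller index (Hefter and Jentzen \cite{HJ}). Li, Qiao and Zhang \cite{LQZ} recently determined the optimal $L^1$ rates at the terminal time for equidistant and for adaptive observations.

Our main results are the following.
\begin{itemize}
\item For any number of CIR processes with positive parameters, positive initial values and an invertible correlation matrix, the terminal values, the time integrals and the terminal values of the driving Brownian motions can be drawn jointly and exactly. The number of real-number operations has a finite moment of some order $p>1$ (Theorem \ref{thm:main}). We know of no earlier exact sampler for this vector, even with one process.
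\item For square integrable returns, the mirror descent of \cite{CGH} can be run without bias, at expected cost $O(\varepsilon^{-2})$ (Corollary \ref{cor:smd}).
\end{itemize}
We treat a single horizon. We have not implemented the algorithm, and we do not propose it as a competitor to discretization at ordinary accuracies.

The proof has three parts. First, we reach an order larger than one by observing time integrals of the Brownian motion, as in \cite{FLO}, and by solving the equation \emph{backward} in time. Backward solutions are absorbed at zero instead of reflected, which makes them cheap to follow. This reversal is a pathwise form of Siegmund duality \cite{Sie}, and is familiar from the Loewner equation \cite{Law}. Second, we define a random box on which the target vector is exactly uniform. This uses finite-dimensional shifts of the Brownian path \cite{DLS} and the auxiliary height of slice sampling \cite{Neal}. Third, the computation of the box relies on infinitely many hypotheses about the unobserved path. We decide them all at once, at the very end, by adapting the record breakers of \cite{BCD} and the union sampler of Karp and Luby \cite{KL}.

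Section \ref{sec:main} states the results. Section \ref{sec:algo} describes the algorithm and deduces the theorem from three propositions. These are proved in Appendices \ref{app:shoot}, \ref{app:box} and \ref{app:cert}, after some preliminaries in Appendix \ref{app:prelim}.

\section{Exact simulation and CV@R optimization}\label{sec:main}
\subsection{Financial model and main result}
Let $B=(B^1,\dots,B^d)$ be a vector of standard Brownian motions with correlation matrix $\Sigma$, and let
\[
dr^i_t=a_i(b_i-r^i_t)\,dt+\sigma_i\sqrt{r^i_t}\,dB^i_t,\qquad 0\le t\le1,\quad 1\le i\le d.
\]
Any other horizon reduces to this one by scaling.
\begin{assumption}\label{hyp}
The numbers $a_i,b_i,\sigma_i,r_0^i$ are positive, and $\Sigma$ is invertible.
\end{assumption}
We set
\[
\delta_i=\frac{4a_ib_i}{\sigma_i^2},\qquad \delta_*=\min\Big(\frac14,\delta_1,\dots,\delta_d\Big),\qquad \gamma=\frac{2}{2+\delta_*}\in\Big[\frac89,1\Big).
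\]
The Feller condition reads $\delta_i\ge2$, and \cite{CGH} assumes in particular $d=1$ and $\delta_1>4$.

We use the customary model of exact simulation \cite{Dev}. Arithmetic operations and comparisons on real numbers, $\exp$, $\log$, square roots, memory accesses and independent uniform or Gaussian draws each count as one operation. An algorithm is a finite program. It may contain the parameters of the model and finitely many integers depending on them, but no other real constant.

\begin{theorem}[Exact simulation]\label{thm:main}
Under Assumption \ref{hyp}, for every $p\in[1,1/\gamma)$ there is an algorithm whose number of operations $T$ satisfies $\PE[T^p]<\infty$ and whose output has exactly the law of
\[
\Big(r^i_1,\ \int_0^1r^i_t\,dt,\ B^i_1\Big)_{1\le i\le d}.
\]
\end{theorem}

\begin{remark}
The integral $\int_0^1\sqrt{r^i_t}\,dB^i_t$ is an affine function of the output. The theorem therefore also covers a Heston asset with variance $r^2$ and short rate $r^1$, when its noise is a combination of $B^2$ and of a Brownian motion independent of $B$. It does not cover the cross integrals $\int_0^1\sqrt{r^i_t}\,dB^j_t$, $i\ne j$.
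\end{remark}

\subsection{Unbiased stochastic mirror descent}
Let $Z\in\R^m$ collect the relative returns of the bank account $\exp(\int_0^1r^1_t\,dt)$ and of $m-1$ geometric Brownian motions, whose driver $B'$ has arbitrary constant correlations with $B$. For $u$ in the simplex, $\theta\in\R$, $\lambda>0$ and $\alpha\in(0,1)$, set
\[
p_\lambda(u,\theta)=-\PE\langle Z,u\rangle+\lambda\big(\theta+\alpha^{-1}\PE[(-\langle Z,u\rangle-\theta)^+]\big).
\]
The minimum of the last bracket over $\theta$ is the mean loss in the worst fraction $\alpha$ of the scenarios. Let $(u^\star,\theta^\star)$ minimize $p_\lambda$.

\begin{corollary}\label{cor:smd}
Under Assumption \ref{hyp}, after one matrix factorization, an exact copy of $Z$ can be drawn in at most $Cm^2$ expected operations, where $C$ depends only on the parameters of the CIR system. Assume also that
$G^2=(1+\lambda/\alpha)^2\PE\|Z\|_\infty^2+\lambda^2/\alpha^2$ is finite. Run the stochastic mirror descent on these copies with mirror map $\sum_ju_j\log u_j+\theta^2/2$ and step $1/(G\sqrt n)$, from uniform weights and $\theta=0$. The average $(\bar u_n,\bar\theta_n)$ of its first $n$ iterates satisfies
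\[
\PE[p_\lambda(\bar u_n,\bar\theta_n)]-\min p_\lambda\le\frac{G}{\sqrt n}\Big(\log m+\frac{1+(\theta^\star)^2}{2}\Big).
\]
\end{corollary}
\begin{proof}
The process $B'$ is a linear function of $B$ plus an independent Brownian motion, so the first claim follows from Theorem \ref{thm:main}. The mirror map is $1$-strongly convex for the norm $(\|u\|_1^2+\theta^2)^{1/2}$. The subgradients are unbiased, with second moment at most $G^2$ in the dual norm. With step $h$ and initial Bregman divergence $D$, the standard bound \cite{NJLS} is $D/(nh)+hG^2/2$, and here $D\le\log m+(\theta^\star)^2/2$.
\end{proof}

\section{Simulation of the CIR system}\label{sec:algo}
\subsection{Observation of the Brownian motion}
When we discuss one factor, we drop its index and write $W=B^i$, $X=4r/\sigma^2$, $Y=\sqrt X$ and $I=\int_0^1X_t\,dt$. Then $dX=(\delta-aX)\,dt+2\sqrt X\,dW$. Almost surely, on every interval where $Y>0$,
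\begin{equation}\label{eq:Y}
dY_t=f_\delta(Y_t)\,dt+dW_t,\qquad f_\delta(y)=\frac{\delta-1}{2y}-\frac{ay}{2}.
\end{equation}
We call $\delta$ the dimension and write $f=f_\delta$. It is enough to draw $(Y_1^i,I^i,B_1^i)_{i\le d}$.

\paragraph{Conventions}
The algorithm runs through stages $N=N_0,2N_0,4N_0,\dots$, which are powers of two. We set
\[
L=(\log_2N)^2,\qquad \eta=e^{-4L},\qquad g=2^{-L^2}.
\]
The notation $\tO$ hides powers of $L$. A probability is \emph{negligible} if it is $O(N^{-A})$ for all $A$. A large integer $q$ and a small rational $\ee>0$ will be chosen in terms of $p$, and $N_0$ is chosen last. The constants $c,C$ do not depend on $N$, and in exponents of the form $C\ee$ they do not depend on $\ee$ either. A procedure \emph{gives up} if it meets an undefined operation or exceeds a cap that it has been given.

\paragraph{Readings}
The process $(B_t,\int_0^tB_u\,du)$ is Gaussian and Markov. To \emph{observe} a time $t$ is to draw its value given all earlier observations, which only involves the two neighbouring observed times. The times $0$ and $1$ are observed first, and all observed times are dyadic. A \emph{gap} is an interval between consecutive observed times. On a gap $J$, the conditional mean $\bar W$ of $W$ is the polynomial of degree at most two with the same end values and the same integral as $W$. The conditional mean of $\int_JW^2$ is
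\begin{equation}\label{eq:15}
\int_J\bar W^2+\frac{|J|^2}{15}.
\end{equation}
A \emph{reading} $(P,K)$ splits an interval $P$ into $K$ equal parts $J$ and observes their ends, which will always be multiples of $g$. It returns the end values of $W$ and $\int_PW$ exactly. It approximates $\int_PW^2$ by the sum of \eqref{eq:15} over the $K$ parts, ignoring any other observation. This also approximates $\int_P(W-W_u)^2$ when $u$ is an end of $P$, with the same error $S(P,K)$ and in terms of the increments of $W$ inside $P$ only.

At stage $N$ we compute as if the following were true for all factors.

\medskip\noindent\textbf{Hypothesis \HN.}
\begin{itemize}
\item[$i)$] $|W_t-W_u|\le\omega(|t-u|)$ for all $t,u$, where $\omega(h)=(L^2+\log(1/h))^2\sqrt h$.
\item[$ii)$] Every reading of the stage satisfies $|S(P,K)|\le L^7|P|^2K^{-3/2}$.
\end{itemize}

\subsection{The three parts of a stage}
Let $\mathcal T_N$ consist of the times $1-2^{-k}$, $k\le L$, and of the dyadic times in $[0,1]$ with denominator at most $N^\ee$.

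\begin{proposition}[Backward shooting]\label{prop:shoot}
There is a procedure of cost $O(N^{2+8q/9})$ that either gives up or returns, for each factor, approximations of $I$ and $(Y_t)_{t\in\mathcal T_N}$ and a finite set of times, called stops, with the following properties.
\begin{itemize}
\item[$i)$] If \HN\ holds and $Y\ge\eta$ at all stops, then the error on $I$ and the relative errors on the $Y_t$ are at most $N^{-1+\ee}$.
\item[$ii)$] There is an event $\Omega_N\in\sigma(B)$ with $\PP(\Omega_N^c)=O(N^{2-q})$ on which \HN\ holds for all possible readings, the procedure does not give up, and $Y\ge\eta$ at all stops. On $\Omega_N$ the cost is at most a $\sigma(B)$-measurable variable whose $L^p$ norm is $O(N^{\gamma+2\ee})$ for each $p<9/8$.
\end{itemize}
\end{proposition}

\begin{proposition}[A box on which the law is uniform]\label{prop:box}
There is a random box $\mathcal Q\subset\R^{3d}$, a function of $B$ and of an independent finite vector $U$ of uniform variables, with the following properties.
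\begin{itemize}
\item[$i)$] Given $\mathcal Q$, the vector $(Y_1^i,I^i,B_1^i)_{i\le d}$ is uniform on $\mathcal Q$.
\item[$ii)$] There is a procedure of cost $O(N^{8/9+C\ee})$ that receives $U$ and the above approximations, and either gives up or returns a box. Suppose that \HN\ holds and that the approximations have the stated accuracy. Then a returned box equals $\mathcal Q$, and the procedure gives up only on an event $\mathcal B_N\in\sigma(B,U)$. Outside a negligible event, $\PP(\mathcal B_N\mid B)\le N^{-1+C\ee}$.
\end{itemize}
\end{proposition}

\begin{proposition}[Certification]\label{prop:cert}
Within Algorithm 1 below, there is a sequence of further observations and tests, called the certification, which is interrupted at the first failure and otherwise never ends, such that:
\begin{itemize}
\item[$i)$] if there is no failure, then almost surely \HN\ holds and $Y\ge\eta$ at all stops;
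\item[$ii)$] the probability that the certification of stage $N$ is started and fails is negligible;
\item[$iii)$] one can simulate exactly whether it fails, together with the observations made if it does. The cost has three terms: $\tO(1)$ per stop; a check that makes no observation and costs $\tO(1)$ per observed time and per reading; and a term whose conditional second moment is bounded.
\end{itemize}
\end{proposition}

\subsection{Overall simulation algorithm}
\begin{center}
\fbox{\parbox{0.92\linewidth}{\textbf{Algorithm 1.} Draw $U$. For $N=N_0,2N_0,\dots$, keeping $U$ and all observations:
\begin{enumerate}
\item Run the procedures of Propositions \ref{prop:shoot} and \ref{prop:box}. If one gives up, go to the next stage.
\item Simulate the certification. If it fails, go to the next stage.
\item Return a fresh uniform point of the computed box, and halt.
\end{enumerate}}}
\end{center}
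The algorithm halts as soon as it learns that the certification never fails. It therefore never has to sample conditionally on an event that involves infinitely many observations.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Consider an ideal version in which $B$ is given in advance, the certification is really carried out, and an endless certification counts as halting. After finitely many operations, its history is determined by $U$ and the observations. The conditional law of $B$ is thus the Gaussian one used above. By Proposition \ref{prop:cert} $iii)$, the real and ideal versions return boxes with the same law. By the three propositions, the ideal version can only return $\mathcal Q$. The output is therefore exact, provided that the algorithm halts almost surely.

Fix $p'\in(p,1/\gamma)$. Stage $2N$ is reached only on $\Omega_N^c$, on $\mathcal B_N$, or after a failed certification at stage $N$. In particular it is reached with probability $O(N^{-1+C\ee})$. Let $T_{2N}$ be the cost of its first step, set to $0$ if the stage is not reached. On $\mathcal B_N\cap\Omega_{2N}$, outside the negligible event of Proposition \ref{prop:box}, we condition on $B$. On the remaining events we use the deterministic cost bounds. This gives
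\[
\|T_{2N}\|_{p'}\le CN^{\gamma+C\ee}N^{(-1+C\ee)/p'}+CN^{2+8q/9}N^{(2-q)/p'}.
\]
Since $1/p'>\gamma\ge8/9$, both exponents are negative for $\ee$ small and $q$ large. These norms are then summable over the stages, even after multiplication by powers of $L$. So are the $L^{p'}$ norms of the third terms in Proposition \ref{prop:cert} $iii)$.

Hence the total cost $T^\circ$, excluding the checks and the upkeep of the sorted list of observed times, belongs to $L^{p'}$. If $N_*$ is the last stage, these two items multiply $T^\circ$ by at most a power of $\log T^\circ+\log N_*$. This factor has all moments, and H\"older's inequality gives $\PE[T^p]<\infty$.
\end{proof}

\appendix
\section{Properties of the CIR process and of a Taylor scheme}\label{app:prelim}
Let $Y^{\delta'}$ be the process with dimension $\delta'$ and the same $a$, $Y_0$ and $W$. It is nondecreasing in $\delta'$ by the comparison theorem \cite[Theorem IX.3.7]{RY}.

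\begin{lemma}\label{lem:law}
\begin{itemize}
\item[$i)$] $\sup_{t\le1}\PP(Y_t<y)\le Cy^\delta$.
\item[$ii)$] From any initial value, $\PP(X_t\in J)\le C(|J|/t)^{\delta_*/2}$ for every interval $J$ and $t\le1$.
\item[$iii)$] For $\kappa\le\delta/4$ and $t\le1$, the variable $E_\kappa(t)=\log(Y_t^{\delta+2\kappa}/Y_t^{\delta-2\kappa})\ge0$ has mean at most $C\kappa$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $c_t=(1-e^{-at})/a$. The variable $X_t/(2c_t)$ has a Gamma law with shape $\delta/2+\Pi$, where $\Pi$ is Poisson with mean $X_0e^{-at}/(2c_t)$. This is the classical noncentral chi-square law. It gives $ii)$. With $u=x/(1+2xc_t)$, it also gives $\PE e^{-xX_t}=x^{-\delta/2}u^{\delta/2}\exp(-uX_0e^{-at})\le Cx^{-\delta/2}$, and $i)$ follows with $x=y^{-2}$. Finally $\PE\log X_t=\log(2c_t)+\PE\,\psi(\delta/2+\Pi)$, where the digamma function $\psi$ has a decreasing derivative. This proves $iii)$.
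\end{proof}

From now on, a \emph{solution} is a positive pathwise solution of \eqref{eq:Y}. It can be followed forward or backward in time, and distinct solutions do not meet. A point $(t,y)$ is \emph{absorbed} if the maximal backward solution from it, within $[0,t]$, has infimum $0$. If $(t,y)$ is absorbed, so is every point on or below the forward solution from $(t,y)$.

\begin{lemma}\label{lem:path}
The following hold almost surely.
\begin{itemize}
\item[$i)$] Let $\phi>0$ solve \eqref{eq:Y} on $[u,t]$ with a piecewise constant dimension. If this dimension is at least $\delta$ and $\phi_u\ge Y_u$, then $\phi_t\ge Y_t$. If it is at most $\delta$ and $\phi_u\le Y_u$, then $\phi_t\le Y_t$.
\item[$ii)$] $Y_t\le Y_u+(1+\delta)\sqrt{t-u}+\osc_{[u,t]}W$.
\item[$iii)$] If $\osc_JW\le y/4$ and $|J|\sup_{[y/2,2y]}|f|\le y/4$, then the solution started from $y$ at either end of $J$ stays in $[y/2,3y/2]$ on $J$.
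\item[$iv)$] If $t$ is dyadic and $(t,y)$ is absorbed, then $Y_t\ge y$.
\end{itemize}
\end{lemma}
\begin{proof}
If a conclusion of $i)$ fails, consider the last time where $\phi=Y$. Both are positive just after it, and Gronwall's lemma gives a contradiction. For $ii)$, start from the last time where $Y\le\max(Y_u,\sqrt{t-u})$, after which the drift is at most $\delta/(2\sqrt{t-u})$. For $iii)$, integrate up to the first exit from $[y/2,2y]$.

It is enough to prove $iv)$ for a fixed $t$ and a fixed rational $y$. For $x<y$, let $\tau$ be the first time, going backward, at which the solution from $(t,y)$ reaches $x$. Round $\tau$ down to a grid. The event that the rounded time equals $u$ depends only on the increments of $W$ on $[u,t]$, so it is independent of $Y_u$. Lemma \ref{lem:law} $i)$ and Fatou's lemma give $\PP(\tau\text{ exists},\,Y_\tau<x)\le Cx^\delta$. If $(t,y)$ is absorbed and $Y_t<y$, then $\tau$ exists and $Y_\tau<x$ by $i)$. Let $x\to0$.
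\end{proof}

\begin{lemma}[Taylor scheme]\label{lem:taylor}
Let $z'=F(t,z,w_t)$, where $F$ and its derivatives up to order three are bounded by $M\ge2$ within distance $1/M$ of the trajectory. If $s\le M^{-C}$ and $|w_t-w_0|\le M\sqrt s$ on $[0,s]$, then
\begin{equation}\label{eq:taylor}
z_s=z_0+sF+F_w\!\int_0^s(w-w_0)+\frac{F_{ww}}2\!\int_0^s(w-w_0)^2+\frac{s^2}2(F_t+F_zF)+O(M^Cs^{5/2}),
\end{equation}
with coefficients evaluated at $(0,z_0,w_0)$. Suppose in addition that \HN\ holds, that $M\ge L^5$, that $F$ is $O(1)$-Lipschitz in $z$, and that $w$ is the Brownian rescaling to $[0,1]$ of $W$ on a dyadic interval of length at least $2^{-L}$. Then $z_1$ can be computed with error $\rho\in[N^{-1},1]$ at cost $M^C\rho^{-8/9}$.
\end{lemma}
\begin{proof}
Expand $F$ to second order in $w$ and to first order in $(t,z)$, and use $z_t-z_0=tF+O(M^Cs^{3/2})$. The remainder is $O(M^Cs^{3/2})$, and integration gives \eqref{eq:taylor}. On each step use a reading with $K\asymp s^{-1/3}$. By \HN, its rescaled error is $O(L^7s^{5/2})$. The global error is $O(M^Cs^{3/2})$ and the cost is $O(s^{-4/3})$.
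\end{proof}
Integrals of smooth functions along the solution are computed in the same way, by appending them to $z$ after division by $M$.

\begin{lemma}\label{lem:mart}
Let $G_0,G_1,\dots$ be standard Gaussian variables, each independent of the past, and let $v_k\in[0,1/4]$ be known before $G_k$. Set $\nu=\delta_*/16$ and
\[
\bar v_k=\sum_{j<k}v_j,\qquad M_k=\sum_{j<k}\Big(\sqrt{v_j}\,G_j-\frac{v_j}2(G_j^2-1)\Big).
\]
Call $k$ \emph{regular} if $|M_k|\le L+2\nu\bar v_k$. There are two alternative laws, under which each $G_j$ is conditionally Gaussian with explicit parameters, whose likelihood ratios satisfy $R_k^\pm\ge\exp(\pm\nu M_k-\nu^2\bar v_k)$. All indices are regular with probability at least $1-2e^{-\nu L}$.
\end{lemma}
\begin{proof}
Tilt each $G_j$ by $\exp(x(M_{j+1}-M_j))$ with $x=\pm\nu$. The normalizing constant is
\[
(1+xv_j)^{-1/2}\exp\Big(\frac{xv_j}2+\frac{x^2v_j}{2(1+xv_j)}\Big)\le e^{\nu^2v_j}.
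\]
The last claim is the maximal inequality for the nonnegative martingales $R^\pm$.
\end{proof}

Finally, $S(P,K)$ is a sum of $K$ independent copies of $(|P|/K)^2$ times a fixed centered variable of the second Wiener chaos. Such a variable has an exponential moment, so
\begin{equation}\label{eq:S}
\PE\exp\big(c\,|S(P,K)|\,|P|^{-2}K^{3/2}\big)\le2.
\end{equation}
There are at most $2^{CL^2}$ possible readings. By \eqref{eq:S} and the Gaussian tail of the Brownian modulus of continuity, \HN\ holds for all of them outside a negligible event.

\section{Backward shooting: proof of Proposition \ref{prop:shoot}}\label{app:shoot}
Under \HN, Lemma \ref{lem:path} $ii)$ bounds all the processes $Y^{\delta'}$ used below by $2L^4$. Also, $\omega(h)\le9L^4\sqrt h$ for $h\ge g^2$.

\step{Step 1: Shots.}
Let $\kappa\in[N^{-q},\delta_*/4]$ be a power of two, and let $\delta'=\delta\pm\kappa$. Let $s$ be the largest power of two with $s^{3/2}\le\kappa L^{-A}$, where $A$ is a large constant. A \emph{shot} from $(t_0,y_0)$ with dimension $\delta'$ is the following sequence. Let $H_k$ be the largest power of two not exceeding $sy_k^2$, replaced by $t_k$ if $t_k$ is smaller. Set $t_{k+1}=t_k-H_k$ and $v_k=H_k/y_k^2$. At time $t_k-y_k^2x$, write the backward solution from $(t_k,y_k)$ as $y_k(1+z_x+w_x)$, where $w_x=(W_{t_k-y_k^2x}-W_{t_k})/y_k$. Then
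\begin{equation}\label{eq:back}
z'=\frac{1-\delta'}{2(1+z+w)}+\frac{ay_k^2}2(1+z+w),\qquad z_0=0.
\end{equation}
We obtain $y_{k+1}$ by one step \eqref{eq:taylor} of length $v_k$, using a reading with $K\asymp s^{-1/3}$.

The shot ends \emph{high} if $y_k\ge L^5$, or if $t_k=0$ and $y_k\ge Y_0$. It ends \emph{low} if $t_k=0$ and $y_k<Y_0$, or if $y_k\le\eta$. In the last case $t_k$ is its \emph{stop}. We give up after $L^2/s$ steps, so a shot costs $\tO(\kappa^{-8/9})$. All times read are multiples of $2^{-CL}$, hence of $g$.

Assume \HN. The error on $z_{v_k}$ is $\tO(v_ks^{3/2})$, with a power of $L$ that does not depend on $A$. It is thus $o(\kappa v_k)$ for $A$ large. Replacing $\delta'$ by $\delta'\pm\kappa$ in \eqref{eq:back} changes $z_{v_k}$ by $\mp\kappa v_k(1/2+o(1))$. By the intermediate value theorem, $y_{k+1}$ is exact for some dimension within $\kappa$ of $\delta'$. The whole shot therefore lies on a curve to which Lemma \ref{lem:path} $i)$ applies, and
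\begin{equation}\label{eq:highlow}
\text{high}\ \Longrightarrow\ Y^{\delta'-\kappa}_{t_0}\le y_0,\qquad
\text{low}\ \Longrightarrow\ y_0\le Y^{\delta'+\kappa}_{t_0}.
\end{equation}
The second implication assumes that $Y\ge\eta$ at the stop, if there is one. Here we used $Y^{\delta'+\kappa}\ge Y$.

\step{Step 2: Shots are short.}
Fix the starting point. Each step uses only the increments of $W$ inside it. Hence $G_k=(W_{t_{k+1}}-W_{t_k})/\sqrt{H_k}$ is standard Gaussian and independent of the earlier steps. Under \HN, equation \eqref{eq:back} gives
\[
\log\frac{y_{k+1}}{y_k}=\sqrt{v_k}\,G_k-\frac{v_k}2(G_k^2-1)-\frac{\delta'v_k}2+\frac{aH_k}2+o(v_k).
\]
If all indices are regular, then $\log y_k\le\log y_0+L+a/2-\delta\bar v_k/8$. Since $v_k>s/2$ except possibly at the last step, the shot ends within $CL/s$ steps. By Lemma \ref{lem:mart}, this holds outside a negligible event.

The event that the stop equals $u$ depends only on the increments after $u$. By Lemma \ref{lem:law} $i)$, the probability that $Y<\eta$ at the stop is at most $C\eta^\delta$, which is negligible too.

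\step{Step 3: Locating $Y_t$.}
Consider the heights $\eta(1+\kappa)^j$, $j\ge0$, up to the first one above $L^5$. A shot from the first height is low and a shot from the last is high. Bisection finds a low height whose successor is high with $\tO(1)$ shots from time $t$. No monotonicity is needed for this. Let $y^+$ be the high height found with dimension $\delta+\kappa$, and let $y^-$ be the low height found with dimension $\delta-\kappa$. We record the stops of all shots. By \eqref{eq:highlow},
\[
\frac{Y_t^{\delta-2\kappa}}{1+\kappa}\le y^-\le Y_t\le y^+\le(1+\kappa)Y_t^{\delta+2\kappa}.
\]
To \emph{locate} $Y_t$ with accuracy $\rho\in[N^{-1},1]$, we halve $\kappa$ repeatedly until $y^+\le(1+\rho)y^-$, and give up below $N^{-q}$. The inequality holds as soon as $2\kappa+E_\kappa(t)\le\rho/2$. By Lemma \ref{lem:law} $iii)$, this fails with probability at most $C\kappa/\rho$. When \eqref{eq:highlow} applies, the cost is thus bounded by a function of $B$ whose $L^p$ norm is
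\begin{equation}\label{eq:locate}
\tO\Big(\sum_\kappa\kappa^{-8/9}\min(1,\kappa/\rho)^{1/p}\Big)=\tO(\rho^{-8/9}),\qquad p<9/8.
\end{equation}
We locate $Y_t$ with accuracy $1/N$ for all $t\in\mathcal T_N$.

\step{Step 4: The integral.}
Let $\rho_n=2^{n/\gamma}/N$, and let $n_1$ be the largest $n$ with $\rho_n\le1$. For each $n\le n_1$, locate $Y$ with accuracy $\rho_n$ at all multiples of $2^{-n}$. A dyadic interval of length $2^{-n}$ is \emph{clear} if the resulting lower bound at its left end satisfies $y^-\ge L^52^{-n/2}$. This forces $2^{-n}\le4/L^2$, so Lemma \ref{lem:path} $iii)$ applies on it, and $[0,1]$ is not clear.

Partition $[0,1]$ into the maximal clear intervals and the remaining intervals of length $2^{-n_1}$. The parent of each member is not clear. By Lemma \ref{lem:path} $ii)$, $Y\le CL^52^{-n/2}$ on a member of length $2^{-n}$. On a clear member, compute $\int Y^2$ from the initial value $y^-$ by Lemma \ref{lem:taylor}, with accuracy $\rho_n$. On the other members use the value $0$. Since $\rho_{n_1}\ge1/3$, the error on each member is $\tO(\rho_n4^{-n})$. We give up if these bounds add up to more than $N^{-1+\ee}$. This proves $i)$.

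The number of members of length $2^{-n}$ is at most the number $\mathcal N_n$ of multiples $t$ of $2^{-n}$ with $X_t\le L^{12}2^{-n}$. By Lemma \ref{lem:law} $ii)$, from any initial value the mean of this count is at most
\[
e_n=1+C\sum_{1\le j\le2^n}(L^{12}/j)^{\delta_*/2}=\tO\big(2^{n(1-\delta_*/2)}\big).
\]
The strong Markov property and Markov's inequality give $\PP(\mathcal N_n>L\lceil2e_n\rceil)\le2^{-L}$. As $1/\gamma=1+\delta_*/2$, outside a negligible event the sum of the error bounds is
\[
\tO\Big(\sum_{n\le n_1}\rho_n2^{-n/\gamma}\Big)=\tO(1/N).
\]
By \eqref{eq:locate}, the cost has $L^p$ norm $\tO(\sum_{n\le n_1}2^n\rho_n^{-8/9})$. The terms of this sum are geometric, and its extreme terms are of order $N^{8/9}$ and $N^\gamma$.

\step{Step 5: Conclusion.}
There are $O(N)$ locations, at deterministic times. Their shots belong to a deterministic list of size $N^C$, which we call the \emph{potential shots}. Let $\Omega_N$ be the event that \HN\ holds for all readings, that both conclusions of Step 2 hold for all potential shots, that the bounds on $\mathcal N_n$ hold, and that $2\kappa+E_\kappa(t)\le1/(2N)$ for $\kappa=N^{-q}$ at all these times. The last condition fails with probability $O(N^{2-q})$, and the others with negligible probability. This proves $ii)$. The cost never exceeds $\tO(N^{1+8q/9})$. \hfill$\square$

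\section{The random box: proof of Proposition \ref{prop:box}}\label{app:box}
We do not differentiate the solution through its zeros. Instead we perturb the noise on short windows where $Y$ is positive, in such a way that $Y$ is unchanged outside them. Let $U=(U_0,U_1,\Theta,\Theta',U_2)$ have independent uniform components, with $U_0,U_1\in[0,1]$, $\Theta,\Theta'\in[1,2]$ and $U_2\in[0,1]^{3d}$. Large integers $A_0,A_1,A_2$ are chosen in this order.

\step{Step 1: The windows.}
Let $\Gamma^*(B)$ be the maximum of $1$ and of all the numbers
\[
2^{n/2}(1+n)^{-9}\,\big|B^i_{(j+1)2^{-n}}-B^i_{j2^{-n}}\big|.
\]
It is a convex function of the path and has a Gaussian tail. Set $\Gamma=\lceil\Gamma^*(B)+U_0\rceil$. By chaining, any path with $\Gamma^*\le\Gamma$ oscillates by at most $\varpi_n=C_0\Gamma(1+n)^92^{-n/2}$ on a dyadic interval of length $2^{-n}$, for an absolute integer $C_0$. In particular $Y\le C\Gamma$.

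For each factor, let $k$ be the smallest integer $k\ge A_0$ with $Y_{1-2^{-k}}\ge A_0\Theta\varpi_k$. Let $\ell$ be the smallest integer for which there are $u_1<u_2$ in $2^{-\ell}\Z\cap[0,1/2)$ such that $y_j=Y_{u_j}$ satisfy
\begin{equation}\label{eq:pair}
\min\big(y_1,\ y_2,\ |y_1f'(y_2)-y_2f'(y_1)|\big)\ge\Theta2^{-\ell},
\end{equation}
and take the first such pair in lexicographic order. Let $\Lambda$ be the smallest power of two above the numbers $A_0\Gamma k2^\ell$ of all factors. Put $\tau=\Lambda^{-A_1}$ and $\tau_3=2^{-k}$. The windows of the factor are
\[
J_1=[u_1,u_1+\tau],\qquad J_2=[u_2,u_2+\tau],\qquad J_3=[1-\tau_3,1].
\]
We call $\Gamma$ together with all the $(k,\ell,u_1,u_2)$ the \emph{chart}. It takes countably many values.

Let $\bar k,\bar\ell,\bar\Lambda$ be the values obtained with $\Theta=2$ and $\Gamma=\lceil\Gamma^*\rceil+1$. They depend only on $B$ and dominate $k,\ell,\Lambda$. Lemma \ref{lem:law} $i)$ gives $\PP(\bar k>n)\le Ce^{-cn}$. We claim that $2^{\bar\ell}$ has all moments.

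Let $\bar y=2^{n/20}$ and $y_1\in[1/\bar y,\bar y]$. The function $y^2(y_1f'(y)-yf'(y_1))$ is a polynomial in $y$ of degree at most three, with coefficient $-ay_1/2$ in front of $y^2$. By the Remez inequality, the subset of $[0,\bar y]$ where its modulus is at most $2^{1-n}\bar y^2$ has measure at most $C\bar y^22^{-n/3}$. It consists of at most three intervals. Now fix $2j$ equally spaced dyadic times in $(0,1/2)$, grouped in $j$ consecutive pairs. By Lemma \ref{lem:law} $ii)$, given the earlier pairs, each pair stays below $\bar y$ and violates \eqref{eq:pair} for $\ell=n$, $\Theta=2$ with probability at most $C_j2^{-cn}$. Here $c$ does not depend on $j$. Hence $\PP(\bar\ell>n)\le\PP(\sup Y>\bar y)+C_j'2^{-cjn}$ for every $j$, which proves the claim. Thus $\bar\Lambda\le N^\ee$ and $\bar k\le L$ outside a negligible event.

\step{Step 2: A local change of variables.}
Let $x_j(t)\in[0,1]$ be the relative position of $t$ in $J_j$, equal to $0$ before $J_j$ and to $1$ after it. Perturb the driver of the factor by
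\[
h=\sqrt\tau\sum_{j=1}^2\big[\alpha_j(3x_j^2-2x_j)+6\beta_jx_j(1-x_j)\big]+\tau^2\sqrt{\tau_3}\,\alpha_3x_3.
\]
Let $\xi\in\R^{5d}$ collect these parameters for all factors, and let $h_\xi$ be the perturbation of $B$. Its $1/2$-H\"older seminorm is at most $C|\xi|$, so $\xi\mapsto\Gamma^*(B+h_\xi)$ is $C$-Lipschitz. The set $\mathcal K=\{\xi:\Gamma^*(B+h_\xi)\le\Gamma\}$ is convex. The increments over the windows and their halves show that its diameter is at most $\Lambda^C$.

Let $\phi^j$ be the solution on $J_j$ driven by $W+h$ and started from the \emph{unperturbed} value of $Y$. For $\xi\in\mathcal K$ and $A_0,A_1$ large, Lemma \ref{lem:path} $iii)$ gives
\[
|\phi^j-y_j|\le2\tau^{1/3}\quad(j=1,2),\qquad \tau_3|f'(\phi^3)|\le\tfrac1{10},\qquad 1\le\phi^3/\sqrt{\tau_3}\le\Lambda^C.
\]
The last upper bound uses the minimality of $k$ and Lemma \ref{lem:path} $ii)$.

For $j=1,2$, let $e_j$ be the value of $\phi^j/\sqrt\tau$ at the right end of $J_j$. Let $V\in\R^{3d}$ be the target vector in the units
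\[
\big(\tau^{-2}\tau_3^{-1/2}\,Y_1,\ \tau^{-3/2}I,\ \tau^{-3/2}W_1\big).
\]
Writing $\Delta$ for the change caused by $\xi$, define $\Psi(\xi)$, factor by factor, as
\[
\Big(\Delta e_1,\ \Delta e_2,\ \frac{\Delta\phi^3_1}{\tau^2\sqrt{\tau_3}},\ \tau^{-3/2}\sum_{j=1}^3\Delta\!\int_{J_j}(\phi^j)^2,\ \sqrt{\tau\tau_3}\,\alpha_3-\tau^{-3/2}\sum_{j=1}^2\Delta\!\int_{J_j}f(\phi^j)\Big).
\]
If $\Delta e_1=\Delta e_2=0$, the process driven by $W+h$ agrees with $Y$ outside the windows. By \eqref{eq:Y}, the last three coordinates of $\Psi$ are then the change in $V$.

The derivative $\dot\phi$ of $\phi^j$ in a direction $h$ solves $d\dot\phi=f'(\phi^j)\dot\phi\,dt+dh$. The function $3x^2-2x$ has end value $1$ and integral $0$, while $6x(1-x)$ has end value $0$ and integral $1$. Let $\mathcal A$ be the linear map given on each factor by
\[
\xi\longmapsto\big(\alpha_1,\ \alpha_2,\ \alpha_3,\ 2y_1\beta_1+2y_2\beta_2,\ -f'(y_1)\beta_1-f'(y_2)\beta_2\big).
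\]
The entries of $D\Psi-\mathcal A$ are then $O(\Lambda^5\tau^{1/3})$, except the entry linking the third coordinate to $\alpha_3$, whose modulus is at most $1/4$. By \eqref{eq:pair}, $\|\mathcal A^{-1}\|\le C\Lambda^4$, and $\mathcal A^{-1}$ does not amplify the third coordinate. For $A_1$ large,
\begin{equation}\label{eq:jac}
\|\mathcal A^{-1}D\Psi-\mathrm{Id}\|\le1/2\quad\text{on }\mathcal K.
\end{equation}
Thus $\Psi$ is injective on $\mathcal K$. It is locally inverted by the contraction $\xi\mapsto\xi+\mathcal A^{-1}(\,\cdot-\Psi(\xi))$. A second differentiation shows that $D\Psi$ is $\Lambda^C$-Lipschitz.

\step{Step 3: The conditional density.}
Fix a value of the chart. Write $B=B^\perp+h_\Xi$, where $\Xi$ is a Gaussian vector independent of $B^\perp$, with density $\varphi$ on $\R^{5d}$. Let $\mathcal G$ be generated by $B^\perp$, $U_0$, $\Theta$ and the unperturbed values $e_1,e_2$ of all factors.

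The increments of a factor's driver outside its windows are those of $B^\perp$. By pathwise uniqueness, $Y$ is $\mathcal G$-measurable on $[0,1-\tau_3]$ outside the interiors of $J_1$ and $J_2$. This set contains every time inspected in Step 1. The event that the chart takes the given value is therefore the intersection of a $\mathcal G$-event with $\{\Gamma-1<\Gamma^*+U_0\le\Gamma\}$.

On this event, change variables for each factor in three steps: from $\alpha_1$ to $e_1$, from $\alpha_2$ to $e_2$, and from $(\beta_1,\beta_2,\alpha_3)$ to $V$. Each step is smooth and injective in the variables being changed, by Step 2, and measurable in the others. Fubini's theorem applies, and the three Jacobians multiply to $\det D\Psi$, up to sign. Given $\mathcal G$ and the chart, $V$ therefore has a density $\pi$, which we now describe. Let $\xi(v)\in\mathcal K$ solve $\Psi(\xi)=(0,v-V)$, where $0$ stands for the coordinates $\Delta e_j$. The density is positive exactly where $\xi(v)$ exists and preserves $\Gamma$, and there
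\[
\frac{\pi(v)}{\pi(V)}=\frac{\varphi(\Xi+\xi(v))}{\varphi(\Xi)}\,\frac{|\det D\Psi(0)|}{|\det D\Psi(\xi(v))|}.
\]
The first factor is the Cameron--Martin ratio
\[
\exp\Big(-\int\langle\Sigma^{-1}h_\xi',dB\rangle-\frac12\int\langle\Sigma^{-1}h_\xi',h_\xi'\rangle\,dt\Big).
\]
Since $h_\xi'$ is piecewise affine, it is explicit once the ends of the windows are observed. The logarithms of both factors are $\Lambda^C$-Lipschitz in $\xi\in\mathcal K$.

\step{Step 4: The box.}
Let $H=U_1\pi(V)$. Given $\mathcal G$, the chart and $H$, the vector $V$ is uniform on $O=\{\pi>H\}$. Define $\mu=0$ outside $O$, and on $O$ set
\[
\mu(v)=\Lambda^{-A_2}\min\Big(\dist\big(\Gamma^*(B+h_{\xi(v)})+U_0,\Z\big),\ \log\frac{\pi(v)}H\Big).
\]
The path $B+h_{\xi(v)}$ depends only on $v$, $\mathcal G$ and the chart. So the function $\mu$ is determined by the conditioning. For $A_2$ large, \eqref{eq:jac} and the Lipschitz bounds show that the ball of radius $\mu(v)$ around $v$ lies in $O$, and that $\mu$ is locally $1$-Lipschitz where it is positive. Hence $\mu$ is $1$-Lipschitz on $\R^{3d}$. It is positive almost everywhere on $O$.

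Consider the dyadic cubes of side at most $1$, translated by $U_2$. A cube $Q$ with center $c_Q$ is \emph{admissible} if $\mu(c_Q)\ge4\Theta'\diam Q$. The maximal admissible cubes partition $O$ up to a null set. This partition is determined by $\mathcal G$, the chart, $H$, $U_2$ and $\Theta'$. Given all these and the cube of the partition that contains $V$, the vector $V$ is uniform on that cube. We take $\mathcal Q$ to be this cube in the original units, which proves $i)$.

\step{Step 5: Computation of the box.}
Assume \HN\ and accurate inputs. For $|\xi|\le1$, the levels with $2^n>\sqrt N$ contribute at most $((L^2+n)^2+C)(1+n)^{-9}<1$ to $\Gamma^*(B+h_\xi)$. This quantity is therefore computed exactly from $O(\sqrt N)$ observations. We run the selection of Step 1, giving up if it leads to $\Lambda>N^\ee$ or $k>L$. Here and below, we also give up if the error bounds do not decide a comparison.

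The selection compares $\Theta$ with at most $N^{C\ee}$ functions of $(B,U_0)$. Each is known within $N^{-1+C\ee}$ whenever it is close to $[1,2]$. For \eqref{eq:pair}, we examine the third term only when the first two have passed. Given $B$, some comparison is undecided with probability at most $N^{-1+C\ee}$.

Once the chart is known, so is $V$ within $N^{-1+C\ee}$. This uses $Y_1/\sqrt{\tau_3}\le\Lambda^C$, which is why relative accuracy on $Y$ suffices. The number
\[
\mu(V)=\Lambda^{-A_2}\min\big(\dist(\Gamma^*(B)+U_0,\Z),\,-\log U_1\big)
\]
is known exactly. A cube containing $V$ is not admissible if its diameter exceeds $\mu(V)/2$, and it is admissible if its diameter is at most $\mu(V)/9$. So $O(1)$ cubes need examination, and their centers are within $\mu(V)/4$ of $V$.

We compute $\xi(c_Q)$ with $O(\log N)$ iterations of the contraction of Step 2, and then compute $\mu(c_Q)$. The values of $\Psi$ and $D\Psi$ come from Lemma \ref{lem:taylor}, applied on each rescaled window to $\phi^j$ and its derivatives, with $M=N^{C\ee}$. The cost is $N^{8/9+C\ee}$, and all errors are bounded by some $\varepsilon_1=N^{-1+C\ee}$. We give up if $\mu(V)\le\varepsilon_1$; otherwise the iterates remain in $\mathcal K$.

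Given $(B,U_0,U_1,\Theta)$, the probability that $V$ is within $\varepsilon_1$ of a face of a relevant cube is at most $C\varepsilon_1/\mu(V)$, because of $U_2$. The same bound holds for an undecided admissibility test, because of $\Theta'$. Finally, on $\{\bar\Lambda\le N^\ee\}$ we have $\PP(\mu(V)\le x\mid B)\le3N^{A_2\ee}x$. Integrating $\min(1,C\varepsilon_1/\mu(V))$ gives $N^{-1+C\ee}$, and $ii)$ follows. \hfill$\square$

\section{Certification: proof of Proposition \ref{prop:cert}}\label{app:cert}
The certification begins with a \emph{mesh test}, which fails unless all observed times are multiples of $g$. We discard the stops in $[0,e^{-L}]$, since $Y\ge Y_0/2$ there under \HN. By Lemma \ref{lem:path} $iv)$, it is enough to show that $(t,\eta)$ is absorbed for each remaining stop $t$.

\step{Step 1: Descents.}
Let $e^{-L^2}\le y_0\le4\eta$ and $s_k=(k+L^{32})^{-15/16}$. A \emph{descent} from $(t_0,y_0)$, driven by numbers $G_k$, is defined as follows. Let $H_k$ be the largest power of two not exceeding $s_ky_k^2$. With the notation of Lemma \ref{lem:mart}, set
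\[
t_{k+1}=t_k-H_k,\qquad v_k=H_k/y_k^2,\qquad y_k=y_0\exp(M_k-\delta\bar v_k/4).
\]
As long as the indices are regular,
\begin{equation}\label{eq:desc}
y_0e^{-L-C\bar v_k}\le y_k\le y_0e^{L-\delta\bar v_k/8},\qquad \sum_{j\le k}H_j\le Cy_0^2e^{2L}.
\end{equation}
Put $G_k^\circ=(W_{t_{k+1}}-W_{t_k})/\sqrt{H_k}$. Below, $o(\cdot)$ is uniform in $k$ as $N\to\infty$.

\begin{lemma}\label{lem:desc}
Assume \HN\ $i)$, that $k$ is regular, and that $G_k-G_k^\circ=o(\sqrt{v_k})$. The forward solution from $(t_{k+1},y_{k+1})$ stays above $y_k/2$ until time $t_k$, where it exceeds $y_k$.
\end{lemma}
\begin{proof}
Let $n=(k+L^{32})^{1/16}\ge L^2$. Then $\bar v_k\le Cn$, so \eqref{eq:desc} gives $\log(1/H_k)\le Cn$ and $\omega(H_k)\le Cn^2\sqrt{H_k}$. As $v_k\le n^{-15}$, we get $\omega(H_k)=o(y_k)$ and $|G_k|^3\sqrt{v_k}=o(1)$. Expanding the exponential,
\[
y_{k+1}/y_k=1+\sqrt{v_k}\,G_k^\circ+v_k/2-\delta v_k/4+o(v_k).
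\]
The solution is $y_k(1+o(1))$ on the whole step. The noise adds $-y_k\sqrt{v_k}\,G_k^\circ$ and the drift adds $y_kv_k((\delta-1)/2+o(1))$. The final value is $y_k(1+\delta v_k/4+o(v_k))$.
\end{proof}
Thus $(t_k,y_k)$ is absorbed if $(t_{k+1},y_{k+1})$ is. If the lemma applies for every $k$, the backward solution from $(t_0,y_0)$ is at most $y_k$ at time $t_k$ as long as it exists. Since $y_k\to0$, the point $(t_0,y_0)$ is then absorbed.

\step{Step 2: The sweep.}
We now reduce the stops to points having a long unobserved interval on their left. In this step descents are driven by $G_k=G_k^\circ$, and an irregular index is a failure. Put $\ell_n=g2^{-10Ln}$.

Each factor has at most one active descent, and all stops are initially pending. We always treat the rightmost item among the current points of the active descents and the pending stops of the factors with no active descent. Treating a stop $t$ starts a descent from $(t,4\eta)$, and the stop is no longer pending. For a descent at $(t_k,y_k)$ we apply the first rule that fits.
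\begin{itemize}
\item[(a)] If $H_k\le\ell_{2d+3}$, we \emph{park}, as described below.
\item[(b)] If $[t_{k+1},t_k)$ contains a pending stop of the same factor and $y_k<2\eta$, we end the descent. The next descent of this factor starts from the rightmost such stop $t'$. By Lemma \ref{lem:path} $iii)$, $(t_k,y_k)$ is absorbed if $(t',4\eta)$ is.
\item[(c)] Otherwise we observe $t_{k+1}$ and make the step. The stops of the same factor in this step are no longer pending. By Lemma \ref{lem:desc}, they are absorbed at height $\eta$ if $(t_{k+1},y_{k+1})$ is absorbed.
\end{itemize}
By \eqref{eq:desc}, each descent lasts $\tO(1)$ steps and stays at positive times.

To park at time $t=t_k$, mark the multiples of $g$ and the current and next times of all active descents. At most $2d+1$ marks lie in $(t-\ell_1,t]$. Hence for some $n\le2d+2$ the interval $\mathcal J=(t-\ell_n,t-\ell_{n+1})$ contains no mark. Observe its right end $u$, and end every active descent whose next time is at least $u$. These include the one being treated. Their current points lie in $[u,t]$, at heights $\tO(\sqrt{\ell_{n+1}})$. By Lemma \ref{lem:path} $iii)$, each is absorbed if the \emph{parked point} $(u,2^L\sqrt{\ell_{n+1}})$ is absorbed for the same factor.

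No time of $\mathcal J$ is observed during the sweep. Indeed, the observed times to the left of $t$ were all marked. The surviving descents have their next time to the left of $\mathcal J$. A new descent starts at a multiple of $g$, with a first step much longer than $g$. In particular the next parking occurs to the left of $\mathcal J$.

At the end of the sweep, all observed times are multiples of $g^2$. Each parked point $(u,y)$ is the right end of a gap of some length $g'$, with
\begin{equation}\label{eq:park}
y\le e^{-2L}\sqrt{g'}.
\end{equation}
The last descent of each factor ends by parking. By backward induction on the descents, under \HN\ $i)$ all remaining stops are absorbed at height $\eta$ as soon as all parked points are absorbed.

The increments to the left of the stop of a potential shot are independent of that shot. Lemma \ref{lem:mart} and a union bound over the potential shots show that the sweep fails with negligible probability.

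\step{Step 3: The check.}
Let $\mathcal F$ be the history at the end of the sweep, and let $\bar W=\PE[W\mid\mathcal F]$. From now on, gaps refer to $\mathcal F$. We declare a failure unless, for each factor:
\begin{itemize}
\item $|\bar W'|\le L^2|J|^{-1/2}$ on each gap $J$;
\item $\osc_J\bar W\le L^2|J|^{1/2}$ on each dyadic interval $J$ with an observed time in its interior;
\item $|\PE[S(P,K)\mid\mathcal F]|\le L^6|P|^2K^{-3/2}$ for each reading of the stage.
\end{itemize}
There are at most $2L^2$ dyadic levels to examine, and the last item is computed from cumulative sums of \eqref{eq:15}. The cost is as stated. The first two items give $|\bar W_t-\bar W_u|\le3L^2|t-u|^{1/2}$ for all $t,u$.

Each inequality belongs to a deterministic family of size $2^{CL^2}$. On a gap $J$ we have $|\bar W'|\le C\osc_JW/|J|$. On any interval $J$ we have $\osc_J\bar W\le\PE[\osc_JW\mid\mathcal F]$. Gaussian tails, \eqref{eq:S} and the conditional Jensen inequality bound each failure probability by $Ce^{-cL^4}$. The check thus fails with negligible probability.

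\step{Step 4: The tests.}
On each gap we expand $W-\bar W=\sum_Jw_J$ over the intervals $J$ obtained by repeated halving. An interval obtained by $n$ halvings has \emph{generation} $n$. Here $w_J=\zeta_{J,1}\psi_{J,1}+\zeta_{J,2}\psi_{J,2}$, where the $\psi_{J,l}'$ are Alpert's orthonormal functions \cite{Alp}. They are supported in $J$, affine on each half of $J$, and orthogonal to affine functions. Hence $\psi_{J,l}$ vanishes outside $J$, has zero integral, and satisfies $|\psi_{J,l}|\le|J|^{1/2}$ and $|\psi_{J,l}'|\le C|J|^{-1/2}$.

Given $\mathcal F$, the coefficients $\zeta$ of one factor are independent standard Gaussian variables. Knowing the generations up to $n$ of all factors amounts to observing the midpoints of the corresponding intervals. Let $\bar W_J$ be $\bar W$ plus the terms of the strict ancestors of $J$. Telescoping over the generations gives, for each reading,
\begin{equation}\label{eq:tele}
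S(P,K)-\PE[S(P,K)\mid\mathcal F]=\sum_{n\ge0}S_n,\qquad
S_n=\sum_{J}\Big(2\int\bar W_Jw_J+\int w_J^2-\PE\Big[\int w_J^2\,\Big|\,\mathcal F\Big]\Big).
\end{equation}
The last sum runs over the intervals $J\subset P$ of generation $n$. Put $\varsigma_n=C_1(L^3+n)|P|^2K^{-3/2}2^{-3n/2}$, with $C_1$ a large constant.

A \emph{test} consists of finitely many observations, chosen from $\mathcal F$ and from its own earlier results. It comes with an alternative law for them that we can simulate, and whose likelihood ratio $R$ with respect to their law given $\mathcal F$ we can compute. Each test has a \emph{round} $j$, and it fails if $R\ge4^j$. We use three kinds of tests, each with both signs.
\begin{itemize}
\item[(T1)] For each coefficient $\zeta$ of generation $n$, observe the generations up to $n$ and take $R=e^{\pm\zeta-1/2}$. The round is $L^3+10n$.
\item[(T2)] For each reading and each $n$, observe the generations up to $n$, and tilt generation $n$, given the earlier ones, by $e^{\pm S_n/\varsigma_n}$. This is an explicit Gaussian law. The round is $L^3+10n$.
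\item[(T3)] For each parked point and each $k$, run a descent from it for $k$ steps, or until its first irregular index. It is driven by the innovations: $G_i$ is $G_i^\circ$ standardized by its mean and variance given $\mathcal F$ and the earlier observations of this descent. We take $R=R^\pm$ from Lemma \ref{lem:mart}. The round is $\lfloor\frac12(\nu L+\frac12\nu^2\sum_{i<k}s_i)\rfloor$.
\end{itemize}
The tests are carried out in the order of their rounds. Suppose that none fails.

By (T1), $|\zeta|\le C(L^3+n)$ in generation $n$. Summing over the generations, $W-\bar W$ has modulus of continuity at most $C(L^3+\log(1/h))\sqrt h$ on each gap. The same holds on $[0,1]$, because $W-\bar W$ vanishes at the observed times. With the check, this gives \HN\ $i)$.

The same bounds give $\osc_J\bar W_J\le C(L^3+n)|J|^{1/2}$. Since $\int w_J=0$, the summand of $S_n$ is a centered quadratic polynomial in $(\zeta_{J,1},\zeta_{J,2})$ with coefficients at most $C(L^3+n)|J|^2$. The gaps in $P$ have length at most $|P|/K$, so $\sum_J|J|^4\le|P|^4K^{-3}2^{-3n}$. For $C_1$ large, the normalizing constant in (T2) is therefore at most $2$, and $|S_n|\le C(L^3+n)\varsigma_n$. With \eqref{eq:tele} and the check, $|S(P,K)|\le CL^6|P|^2K^{-3/2}$. This gives \HN\ $ii)$.

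A first irregular index $k$ in a parked descent would give $\max_\pm R_k^\pm\ge\exp(\nu L+\nu^2\bar v_k)$, and a test (T3) would fail. So all indices are regular. By \eqref{eq:desc} and \eqref{eq:park}, the descent stays in the right half of its gap, and $\sqrt{H_k/g'}\le e^{-L}\sqrt{v_k}$. On the remaining part of the gap, the conditional mean of $W$ has slope at most $C\omega(g')/g'$. Thus $G_k^\circ$ has conditional mean $O(L^4\sqrt{H_k/g'})$ and conditional variance $1-O(H_k/g')$. It follows that $G_k-G_k^\circ=o(\sqrt{v_k})$. By Step 1, every parked point is absorbed, and $i)$ is proved.

\step{Step 5: Simulation of the tests.}
All rounds are at least $j_0=\lfloor\nu L/2\rfloor$. Up to round $j$, the tests (T3) cost $N^Cj^C$ in total. The tests (T1) and (T2) occur only for $j\ge L^3$, and cost at most $2^{CL^2}2^{(j-L^3)/5}j^C$. Hence listing and running all tests up to round $j$ costs at most $2^{j/3}$, and round $j$ has fewer than $2^j$ tests.

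Select the pair $(j,i)$, with $j\ge j_0$ and $1\le i\le2^j$, with probability $4^{-j}$. With the remaining probability select nothing. If the $i$-th test of round $j$ exists, run it under its alternative law. If $R\ge4^j$, then with probability $4^j/R$ run all the earlier tests, drawing their observations from the true conditional law given everything drawn so far. If none of them fails, report a failure and keep the observations. In every other case, report that no test ever fails.

Let $F$ be the event that test $(j,i)$ is the first to fail, and let $\Phi$ be a bounded function of the observations of the tests up to this one. Write $\PE_{\rm alt}$ for the expectation with this test tilted. The expectation of $\Phi$ on the event that we report a failure at $(j,i)$ is
\[
4^{-j}\,\PE_{\rm alt}\Big[\Phi\,\mathbf 1_F\,\frac{4^j}R\,\Big|\,\mathcal F\Big]=\PE[\Phi\,\mathbf 1_F\mid\mathcal F].
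\]
The simulation is therefore exact. Its cost has conditional second moment at most $C+C\sum_j2^{-j}2^{2j/3}$, which proves $iii)$. A failure occurs in round $j$ with probability at most $2^{-j}$, so the tests fail with negligible probability.

\step{Step 6: The mesh test.}
We have shown that a certification passes the mesh test and then fails with negligible probability. At stage $N$, an observed time that is not a multiple of $g$ can only come from such a failure at an earlier stage $N'$. For $N'\ge\sqrt N$, this has negligible probability in terms of $N$. For $N'<\sqrt N$, the sweep leaves denominators at most $2^{L^2/8}$. By \eqref{eq:desc}, the tests up to round $j$ multiply this bound by at most $2^{Cj}$. The failure must then have occurred in a round $j\ge cL^2$, which again has negligible probability. This proves $ii)$. \hfill$\square$

\end{document}
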